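\documentclass[technote]{IEEEtran}

\usepackage{amsmath}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Ehrhard's Inequality and Log-concavity for the Generalized Marcum Q Function and Its Matrix Analogues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Phi$ be the standard normal distribution function. We prove that $\Phi^{-1}(1-Q_\nu(a,b))$ is jointly concave in $a$, $b$ and $\sqrt{\nu-1/2}$ for $\nu\geq 1/2$. This settles the conjecture of Sun, Baricz and Zhou on log-concavity of $1-Q_\nu(a,b)$ in $b$. The result is the rank one case of an Ehrhard inequality for reflection-invariant convex sets, which we prove for radial Dunkl and Heckman--Opdam processes with arbitrary positive multiplicities. It covers Dyson Brownian motion with any $\beta>0$ and any starting point, and the radial part of Brownian motion on symmetric spaces of noncompact type. We also prove that the ordered eigenvalues of a nonsingular complex noncentral Wishart matrix with identity covariance, and of the associated beta matrix, have a log-concave joint density for every mean.
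\end{abstract}

\begin{IEEEkeywords}
Dunkl process; Ehrhard inequality; log-concavity; majorization; noncentral Wishart matrix; Rician fading.
\end{IEEEkeywords}

\section{Introduction}
Detection and outage probabilities for a signal in Gaussian noise are often values of the generalized Marcum Q function
\begin{equation}
\label{def1}
Q_\nu(a,b)=a^{1-\nu}\int_b^\infty t^\nu e^{-(t^2+a^2)/2} I_{\nu-1}(at)\,{\rm d}t .
\end{equation}
Here $\nu>0$, $a,b\geq 0$, $I_\nu$ is the modified Bessel function, and the case $a=0$ is understood as a limit. In their work on tight bounds, Sun, Baricz and Zhou \cite{SBZ} conjectured that $Q_\nu$ and $1-Q_\nu$ are both log-concave in $b$ when $\nu\geq 1/2$. Yu \cite{Yu} proved this for $Q_\nu$. For $1-Q_\nu$ he proved it when $a\leq 1$ or $\nu\geq\nu_0\approx 0.7845$, by showing that the integrand is then log-concave. He also showed that the integrand can fail to be log-concave below $\nu_0$, and left that range open.

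We close this gap with a stronger statement. Throughout, $\Phi$ is the standard normal distribution function. Since $\log\Phi$ is concave and increasing, concavity of $\Phi^{-1}(P)$ implies log-concavity of $P$.

\begin{theorem}
\label{thm1}
The function $\Phi^{-1}(1-Q_{c^2+1/2}(a,b))$ is jointly concave in $a\geq 0$, $b>0$, $c\geq 0$. Moreover, the orders $\nu>0$ for which $b\mapsto 1-Q_\nu(a,b)$ is log-concave for every $a\geq 0$ are exactly the orders $\nu\geq 1/2$.
\end{theorem}

For a fixed integer $2\nu$, the quantity $1-Q_\nu(a,b)$ is the Gaussian measure of a ball, and concavity in $(a,b)$ follows from Ehrhard's inequality \cite{Eh83}. Our main result says that this inequality survives when there is no underlying Gaussian vector or matrix, and when the length of a vector is replaced by a whole spectrum.

Let $R\subset\mathbf{R}^m$ be a root system, not necessarily spanning, with reflection group $W$, positive roots $R_+$, and closed chamber
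$$C=\{x:\ \ip{\alpha}{x}\geq 0\ \mbox{for all}\ \alpha\in R_+\}.$$
A {\it coupling} is a $W$-invariant map $c:R\to(0,\infty)$. Take either $\sigma(u)=u$ with $R$ reduced, or $\sigma(u)=\tanh u$ with $R$ crystallographic. For $a\in C$ and a continuous path $w$ in $\mathbf{R}^m$ with $w(0)=0$, consider the equation
\begin{equation}
\label{sde}
X(t)=a+w(t)+\sum_{\alpha\in R_+}\alpha\int_0^t
\frac{c(\alpha)^2\,{\rm d}s}{\sigma(\ip{\alpha}{X(s)})}.
\end{equation}
A solution is required to be continuous, to stay in $C$, and to make all the integrals finite. When $w$ is standard Brownian motion, (\ref{sde}) has a unique strong solution $X^{a,c}$ \cite{CL97,De09,Sc07}. It is the radial Dunkl process for the first choice of $\sigma$ and the radial Heckman--Opdam process for the second, with multiplicities $c(\alpha)^2$. With $\sigma(u)=u$ we have three standard examples.
\begin{itemize}
\item
If $R=\{\pm1\}$ and $c^2=\nu-1/2$, then $X$ is a Bessel process of dimension $2\nu$, and $\Pr(X(1)>b)=Q_\nu(a,b)$; see \cite{RY}, Chapter~XI.
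\item
If $R=\{e_i-e_j: i\neq j\}$ and $c^2=\beta/2$, then $X$ is Dyson Brownian motion. Its law at time one is the Gaussian $\beta$-ensemble with external source $a$.
\item
If $c^2=\beta/2$ on the roots $\pm e_i\pm e_j$ and $c^2=\nu-1/2$ on the roots $\pm e_i$, then $\Pr(X_1(1)>b)$ is a matrix version of (\ref{def1}). For $\beta=1,2$ and $2\nu=\beta(n-m+1)>1$, the vector $X(1)$ lists the singular values of a real or complex $m\times n$ Gaussian matrix whose mean has singular values $a$.
\end{itemize}

Write $x\preceq y$ if $\ip{u}{x}\leq\ip{u}{y}$ for all $u\in C$. In the second example this is majorization of ordered vectors. Fix $t>0$ and put
$$\Psi(a,c,K)=\Phi^{-1}\bigl(\Pr(X^{a,c}(t)\in K)\bigr).$$

\begin{theorem}
\label{thm2}
Let $0<\theta<1$. Suppose that $a,a_0,a_1\in C$ and the couplings $c,c_0,c_1$ satisfy
\begin{equation}
\label{mix}
a\preceq(1-\theta)a_0+\theta a_1,\qquad c=(1-\theta)c_0+\theta c_1.
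\end{equation}
Let $K_0,K_1\subset\mathbf{R}^m$ be closed, convex and $W$-invariant, and let $K=(1-\theta)K_0+\theta K_1$. Then, with the convention $\infty-\infty=-\infty$,
$$\Psi(a,c,K)\geq(1-\theta)\Psi(a_0,c_0,K_0)+\theta\Psi(a_1,c_1,K_1).$$
In particular, $\Phi^{-1}(\Pr(F(X^{a,c}(t))\leq b))$ is jointly concave in $(a,b,c)$ for every $W$-invariant convex $F:\mathbf{R}^m\to\mathbf{R}$.
\end{theorem}

Theorem~\ref{thm2} rests on a deterministic fact. It plays the role of Ky Fan's eigenvalue inequality for arbitrary couplings.

\begin{proposition}
\label{prop1}
Assume (\ref{mix}), and let $w=(1-\theta)w_0+\theta w_1$. If $x$, $x_0$, $x_1$ solve (\ref{sde}) with data $(a,c,w)$, $(a_0,c_0,w_0)$, $(a_1,c_1,w_1)$ on a common time interval, then throughout that interval
$$x(t)\preceq(1-\theta)x_0(t)+\theta x_1(t).$$
\end{proposition}

We give two applications beyond Theorem~\ref{thm1}. The first includes a Gaussian lower tail bound at the scale of the actual standard deviation, uniform in $m$, $\beta$ and the source.

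\begin{corollary}
\label{coro1}
Let $Y$ be the sum of the $k$ largest coordinates, $1\leq k\leq m$, of Dyson Brownian motion at time $t>0$, with $\beta>0$ and starting point $a\in C$. Then $\Phi^{-1}(\Pr(Y\leq b))$ is jointly concave in $(a,b,\sqrt\beta)$, and for $u>0$,
$$\Pr\bigl(Y\leq {\rm median}(Y)-u\sqrt{{\rm Var}(Y)}\bigr)\leq\Phi(-u/2).$$
\end{corollary}

\begin{corollary}
\label{coro2}
Let $S=G/G_o$ be a Riemannian symmetric space of noncompact type, where $G$ is the identity component of its isometry group and $G_o$ is the stabilizer of a point. Let $F:S\to\mathbf{R}$ be geodesically convex and $G_o$-invariant, and let $B^p$ be Brownian motion on $S$ started at $p$. Then, for $t>0$, the function $\Phi^{-1}(\Pr(F(B^p(t))\leq b))$ is geodesically concave in $(p,b)\in S\times\mathbf{R}$. The solution $p\mapsto{\rm E}\,e^{-F(B^p(t))}$ of the heat equation is geodesically log-concave.
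\end{corollary}

Some special cases and related results were known. For Euclidean matrix models with fixed $\beta\in\{1,2,4\}$ and fixed dimensions, Theorem~\ref{thm2} follows from Ehrhard's inequality and the convexity of spectral functions \cite{Da57}. The ordered $\beta$-ensemble has a log-concave density when $a=0$; see Baslingker, Krishnapur and Madiman \cite{BKM}. Wu \cite{Wu} proved log-concavity of Dyson Brownian motion from any starting point when $\beta\geq 2$. Such density results cannot hold for all $\beta$ and $a$. Indeed, for $m=2$ the gap is a multiple of a noncentral $\chi$ variable with $2\nu=\beta+1$, so \cite{Yu} gives counterexamples whenever $\beta<2\nu_0-1$. On hyperbolic space, Ishige, Salani and Takatsu \cite{IST} studied concavity of radial solutions and proved log-concavity of the heat kernel. The passage from Ehrhard concavity to lower tail bounds is an idea of Paouris and Valettas \cite{PV}.

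Theorem~\ref{thm2} reaches the largest eigenvalue but not an individual interior one. For complex matrices, the case of Rician MIMO channels, we can treat all eigenvalues at once.

\begin{theorem}
\label{thm3}
Let $n,n'\geq m$. Let $N$ and $N'$ be independent $m\times n$ and $m\times n'$ matrices with independent standard complex normal entries, and let $H=M+N$ for an arbitrary fixed $M$. Then the ordered eigenvalues of each of the following matrices have a log-concave joint density:
\begin{itemize}
\item[(i)] $HH^*$;
\item[(ii)] $HH^*(HH^*+N'N'^*)^{-1}$.
\end{itemize}
\end{theorem}

Pr\'ekopa's theorem \cite{Pr73} states that marginals of a log-concave function are log-concave. It gives at once

\begin{corollary}
\label{coro3}
In both cases of Theorem~\ref{thm3}, each eigenvalue $y_j$ and each spacing $y_j-y_{j+1}$ has a log-concave density, distribution function and survival function. Every concave function of $(y_1,\ldots,y_m)$ has a log-concave survival function. In case (i) this includes each singular value $\sqrt{y_j}$ and each rate $\sum_j\log(1+\rho_jy_j)$ with fixed $\rho_j\geq 0$.
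\end{corollary}

For $m=1$, Theorem~\ref{thm3} concerns noncentral $\chi^2$ and beta densities; see \cite{DGS84,FR97} for their log-concavity properties. The assertion about singular values extends the integer orders of Theorem~1 of \cite{Yu} to matrices. Exact formulas for the individual eigenvalue distributions in case (i) are given in \cite{JMGC}.

We have not been able to decide
\begin{itemize}
\item
whether the analogue of Theorem~\ref{thm3}(i) holds for real matrices with $n>m\geq 2$;
\item
whether the singular values of $H$, rather than their squares, are jointly log-concave when $n=m\geq 2$.
\end{itemize}

Section~II contains the proofs. Proposition~\ref{prop1} comes first, followed by Theorem~\ref{thm2} and its consequences. The proof of Theorem~\ref{thm3} is independent of these and uses total positivity.

\section{Proof of Main Results}
Let $C^\circ$ be the interior of $C$. For $x\in C^\circ$, the drift in (\ref{sde}) is
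$$\mu(x,c)=\sum_{\alpha\in R_+}\frac{c(\alpha)^2}{\sigma(\ip{\alpha}{x})}\,\alpha .$$
The dual cone $C^*$ of $C$ consists of the nonnegative combinations of positive roots. Let $\Pi$ be the Euclidean projection onto $C$. Moreau's decomposition writes every $z\in\mathbf{R}^m$ as
\begin{equation}
\label{moreau}
z=p-q,\quad p=\Pi z,\quad q\in C^*,\quad \ip{p}{q}=0.
\end{equation}
Here $|\Pi z|$ is the distance from $z$ to $-C^*=\{z: z\preceq 0\}$. Consequently $|\Pi z|^2/2$ is continuously differentiable with gradient $\Pi z$, and it vanishes exactly when $z\preceq 0$.

\begin{lemma}
\label{lem1}
If $x,y\in C^\circ$ and $p=\Pi(x-y)$, then $\ip{p}{\mu(x,c)}\leq\ip{p}{\mu(y,c)}$.
\end{lemma}
\begin{IEEEproof}
Let $R_p=\{\alpha\in R:\ip{\alpha}{p}>0\}$. Since $p\in C$, we have $R_p\subset R_+$. Define
$$g(\xi)=\sum_{\alpha\in R_p}\frac{c(\alpha)^2\ip{\alpha}{p}}{\sigma(\ip{\alpha}{\xi})}$$
on the open convex set $U$ where $\ip{\alpha}{\xi}>0$ for all $\alpha\in R_p$. Then $C^\circ\subset U$, and $g(\xi)=\ip{p}{\mu(\xi,c)}$ on $C^\circ$. The function $g$ is smooth, and it is convex because $\sigma$ is positive and concave on $(0,\infty)$.

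Let $\gamma\in R_+$ be orthogonal to $p$. The reflection $s_\gamma$ fixes $p$ and permutes $R_p$, so it preserves $U$ and $g$. By convexity,
$$g(x)=g(s_\gamma x)\geq g(x)-\frac{2\ip{\gamma}{x}}{|\gamma|^2}\ip{\nabla g(x)}{\gamma}.$$
As $\ip{\gamma}{x}>0$, this gives $\ip{\nabla g(x)}{\gamma}\geq 0$.

Now write $x-y=p-q$ as in (\ref{moreau}), with $q=\sum_{\gamma\in R_+}q_\gamma\gamma$ and $q_\gamma\geq 0$. Since $\ip{p}{q}=0$, every $\gamma$ with $q_\gamma>0$ is orthogonal to $p$. Hence $\ip{\nabla g(x)}{q}\geq 0$. The point $x+q=y+p$ lies in $C^\circ$, and
$$g(x)\leq g(x+q)=g(y+p)\leq g(y).$$
The first inequality uses convexity of $g$, and the second uses that $\sigma$ is increasing.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop1}]
Put $y=(1-\theta)x_0+\theta x_1$ and $z=x-y$. The integrals in (\ref{sde}) are finite, so $x$, $x_0$, $x_1$ and $y$ lie in $C^\circ$ at almost every time. The driving paths cancel in $z$. Thus $z$ is absolutely continuous, and almost everywhere
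$$z'=\mu(x,c)-(1-\theta)\mu(x_0,c_0)-\theta\mu(x_1,c_1).$$

The function $r^2/v$ is jointly convex in $(r,v)$ and decreasing in $v>0$. Since $\sigma$ is concave, $r^2/\sigma(u)$ is jointly convex in $(r,u)$ for $u>0$. It follows that $\ip{p}{\mu(\xi,c)}$ is jointly convex in $(\xi,c)$ for each fixed $p\in C$. Taking $p=\Pi z(t)$ and then using Lemma~\ref{lem1}, we obtain for almost every $t$
$$\frac{\rm d}{{\rm d}t}\frac{|\Pi z|^2}{2}=\ip{p}{z'}\leq\ip{p}{\mu(x,c)-\mu(y,c)}\leq 0.$$
By (\ref{mix}), $\Pi z(0)=0$. Hence $\Pi z(t)=0$, that is, $z(t)\preceq 0$, for all $t$.
\end{IEEEproof}

{\bf Remark 1.} Keller-Ressel, Mayerhofer and Smirnov \cite{KMS} showed that a convex quasimonotone vector field has a flow that is convex in the initial value. Proposition~\ref{prop1} follows the same principle, with a singular drift and with the noise and the coupling varied as well. The projection device comes from the theory of monotone operators \cite{Br73}. Coordinatewise comparison of singular value processes driven by a common noise appears in \cite{Sn02,Ma}.

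\begin{IEEEproof}[Proof of Theorem~\ref{thm2}]
We use Ehrhard's inequality in the form proved by Borell \cite{Bo03}, which needs no convexity. If $P$ is a nondegenerate Gaussian measure in finite dimension, $E_0,E_1$ are compact sets of positive measure, and $E=(1-\theta)E_0+\theta E_1$, then
\begin{align}
\nonumber
\Phi^{-1}(P(E))\geq{}&(1-\theta)\Phi^{-1}(P(E_0))\\
\label{borell}
&+\theta\,\Phi^{-1}(P(E_1)).
\end{align}

This remains true for Wiener measure $P$ on paths over $[0,t]$, with the uniform norm. To see this, let $\pi_k$ be evaluation at the times $jt/2^k$, $1\leq j\leq 2^k$. For a compact set $E'$, the sets $\pi_k^{-1}(\pi_kE')$ decrease to $E'$: if $\pi_kw=\pi_kw_k$ with $w_k\in E'$ for all $k$, then every limit point of $(w_k)$ equals $w$. Since $\pi_k$ is linear, we may apply (\ref{borell}) to $\pi_kE_0$ and $\pi_kE_1$ and let $k\to\infty$.

The strong solutions $X^{a,c}$, $X^{a_0,c_0}$, $X^{a_1,c_1}$ are Borel functions of $w$, and they solve (\ref{sde}) for all $w$ in a Borel set $\Omega$ with $P(\Omega)=1$. We may assume that the sets
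$$\Omega_i=\{w\in\Omega:\ X^{a_i,c_i}(t)\in K_i\},\qquad i=0,1,$$
both have positive measure. Choose compact $E_i\subset\Omega_i$ of positive measure, and define $E$ as above.

Let $w\in E\cap\Omega$. By Proposition~\ref{prop1}, the corresponding point $x=X^{a,c}(t)$ satisfies $x\preceq y$ for some $y\in K\cap C$. For $x,y\in C$, the relation $x\preceq y$ is equivalent to $x$ lying in the convex hull of the orbit $Wy$ \cite{EP77}. The set $K$ is convex and $W$-invariant, so $x\in K$. It is also Borel, being a countable union of compact sets. Therefore $\Pr(X^{a,c}(t)\in K)\geq P(E)$. Apply (\ref{borell}), and let $P(E_i)$ increase to $P(\Omega_i)$ by inner regularity. This proves the inequality.

For the last assertion take $K_i=\{F\leq b_i\}$, and note that $K\subset\{F\leq(1-\theta)b_0+\theta b_1\}$.
\end{IEEEproof}

{\bf Remark 2.} Proposition~\ref{prop1} holds at all times simultaneously. The same proof therefore gives Theorem~\ref{thm2} for the event that $X(s)\in K$ for all $s\leq t$.

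\begin{IEEEproof}[Proof of Theorem~\ref{thm1}]
Apply Theorem~\ref{thm2} with $R=\{\pm1\}$, $\sigma(u)=u$, $t=1$ and $F(x)=|x|$. This gives joint concavity for $c>0$, and continuity of $Q_\nu$ in $\nu$ extends it to $c=0$. Log-concavity in $b$ follows for all $\nu\geq 1/2$.

Conversely, suppose that $1-Q_\nu(a,b)$ is log-concave in $b$ for every $a$. By (\ref{def1}),
\begin{align*}
&a^{2\nu}e^{a^2/2}\bigl(1-Q_\nu(a,s/a)\bigr)\\
&\qquad=\int_0^s u^\nu e^{-u^2/(2a^2)}I_{\nu-1}(u)\,{\rm d}u,
\end{align*}
which tends to $s^\nu I_\nu(s)$ as $a\to\infty$. So $\phi(s)=\log(s^\nu I_\nu(s))$ is concave. From $I_\nu(s)\sim e^s/\sqrt{2\pi s}$ we get
$$0\geq\lim_{s\to\infty}\bigl(\phi(s)+\phi(3s)-2\phi(2s)\bigr)
=\Bigl(\nu-\frac12\Bigr)\log\frac34 .$$
This forces $\nu\geq 1/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{coro1}]
The sum of the $k$ largest coordinates is convex and symmetric, so the first claim is a case of Theorem~\ref{thm2}.

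The average of the coordinates of $X(t)$ is Gaussian and independent of their differences. Hence $Y$ has a continuous, strictly increasing distribution function. Its variance is finite because $|X|$ is a Bessel process. Let $h$ be the inverse of $b\mapsto\Phi^{-1}(\Pr(Y\leq b))$. Then $h$ is convex and increasing, $h(0)$ is the median of $Y$, and $Y$ has the law of $h(Z)$ with $Z$ standard normal.

Put $\kappa=h'(0+)>0$. The function $h(z)-\kappa\max(z,0)$ is nondecreasing, so
\begin{align*}
\sqrt{{\rm Var}(Y)}&\geq{\rm Cov}(h(Z),Z)\\
&\geq\kappa\,{\rm Cov}(\max(Z,0),Z)=\kappa/2.
\end{align*}
Since $h(Z)\geq h(0)+\kappa Z$, the event $h(Z)\leq h(0)-u\sqrt{{\rm Var}(Y)}$ implies $Z\leq-u/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{coro2}]
Let $R$ be the restricted root system of $S$, and let $r:S\to C$ be the radial coordinate. The process $r(B^p)$ has the law of $X^{r(p),c}$, with $\sigma=\tanh$ and with $2c(\alpha)^2$ equal to the dimension of the root space of $\alpha$ \cite{Sc07}. Also $F=F_0\circ r$, where $F_0$ is the restriction of $F$ to a maximal flat through the base point. The function $F_0$ is convex and $W$-invariant.

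Kostant's convexity theorem \cite{Ko73} states that the Iwasawa projection maps the orbit $G_op$ onto the convex hull of $Wr(p)$. For $u\in C$, it expresses $\ip{u}{r(\cdot)}$ as $|u|$ times a maximum of Busemann functions, which is geodesically convex. Along any geodesic $p_\theta$ we therefore have
$$r(p_\theta)\preceq(1-\theta)r(p_0)+\theta r(p_1).$$
The first claim follows from Theorem~\ref{thm2} with $K_i=\{F_0\leq b_i\}$. For the second, apply Pr\'ekopa's theorem to
$${\rm E}\,e^{-F(B^{p_\theta}(t))}=\int_{-\infty}^\infty e^{-b}\Pr\bigl(F(B^{p_\theta}(t))\leq b\bigr)\,{\rm d}b,$$
whose integrand is log-concave in $(\theta,b)$.
\end{IEEEproof}

Theorem~\ref{thm3} reduces to the following property of determinants.

\begin{lemma}
\label{lem2}
Let $\nu\geq 1$ and $\omega_1>\cdots>\omega_m>0$. Let $f(z)$ be either ${}_0F_1(\nu;z)$, or ${}_1F_1(A;\nu;z)$ with $A>\nu$. Then $D(y)=\det[f(\omega_iy_j)]$ is positive and log-concave on $y_1>\cdots>y_m>0$.
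\end{lemma}
\begin{IEEEproof}
For $\tau>0$ define
$$f_\tau(z)=\sum_{k=0}^\infty\frac{\kappa_kz^k}{k!\,\Gamma(\tau+k)},$$
where $\kappa_k=1$ in the first case and $\kappa_k=\Gamma(A+k)/\Gamma(A)$ in the second. We may replace $f$ by its positive multiple $f_\nu$. Comparing coefficients gives
\begin{align}
\label{der}
f_\nu'&=\epsilon f_\nu+\delta f_{\nu+1},\\
\label{int}
\omega^\tau f_{\tau+1}(\omega t)&=\int_0^\omega\lambda^{\tau-1}f_\tau(\lambda t)\,{\rm d}\lambda,
\end{align}
where $(\epsilon,\delta)$ is $(0,1)$ or $(1,A-\nu)$ respectively. In both cases $\delta>0$.

The coefficients of $f_\tau$ are positive. By the Cauchy--Binet formula and positivity of generalized Vandermonde determinants, the kernel $f_\tau(\lambda t)$ is strictly totally positive on $(0,\infty)^2$ \cite{K68}. This means that all its minors are positive when both sets of arguments are strictly decreasing. In particular $D>0$. By continuity in $\nu$, we may now assume $\nu>1$.

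Fix $y$, and let $L$ be the Hessian of $\log D$ at $y$. We will show that $L$ has nonnegative off-diagonal entries and nonpositive row sums. This suffices, because
$$v^{\rm T}Lv=\sum_jv_j^2\sum_lL_{jl}-\sum_{j<l}L_{jl}(v_j-v_l)^2.$$

Let $V$ be the span of the functions $t\mapsto f_\nu(\omega_it)$. Let $\ell_j\in V$ equal one at $y_j$ and zero at the other $y_l$. Then $D(z)/D(y)=\det[\ell_j(z_l)]$, and differentiation at $z=y$ gives
\begin{align}
\nonumber
L_{jj}&=\ell_j''(y_j)-\ell_j'(y_j)^2,\\
\label{hess}
L_{jl}&=-\ell_j'(y_l)\ell_l'(y_j),\qquad l\neq j.
\end{align}

{\it Off-diagonal entries.} The function $\ell_j(t)$ is obtained by replacing $y_j$ with $t$ in $D(y)$ and dividing by $D(y)$. By strict total positivity, for $t>0$ it has the sign of the Lagrange polynomial $P_j(t)=\prod_{l\neq j}(t-y_l)/(y_j-y_l)$. Hence $\ell_j'(y_l)P_j'(y_l)\geq 0$ for $l\neq j$. Since
$$P_j'(y_l)P_l'(y_j)=-(y_j-y_l)^{-2}<0,$$
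we get $L_{jl}\geq 0$ from (\ref{hess}).

{\it Row sums.} Let $\mathcal{E}h=h-\sum_lh(y_l)\ell_l$ be the interpolation error of a function $h$. It vanishes at every $y_l$, and vanishes identically if $h\in V$. Fix $j$. By (\ref{hess}),
\begin{equation}
\label{row}
\sum_lL_{jl}=(\mathcal{E}\ell_j')'(y_j).
\end{equation}
Write $\ell_j(t)=\sum_id_if_\nu(\omega_it)$. Set $\omega_{m+1}=y_{m+1}=0$, and
$$J_i=(\omega_{i+1},\omega_i),\qquad S_i=\sum_{k\leq i}d_k\omega_k^{1-\nu}.$$
Identity (\ref{int}) with $\tau=\nu-1$ gives $\ell_j=\sum_iS_ig_i$, where
$$g_i(t)=\int_{J_i}\lambda^{\nu-2}f_{\nu-1}(\lambda t)\,{\rm d}\lambda .$$
The intervals $J_i$ are disjoint and ordered, so by multilinearity every minor of $[g_i(y_l)]$ is positive. Cramer's rule, applied to the values of $\ell_j$ at $y_1,\ldots,y_m$, now yields
\begin{equation}
\label{sign}
(-1)^{i+j}S_i>0,\qquad i=1,\ldots,m.
\end{equation}

The same numbers $S_i$ represent $\ell_j'$. Put $h_\lambda(t)=f_\nu(\lambda t)$. The term $\epsilon f_\nu$ in (\ref{der}) contributes to $\ell_j'$ an element of $V$, which $\mathcal{E}$ removes. Thus (\ref{int}) with $\tau=\nu$ gives
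\begin{equation}
\label{rep}
(\mathcal{E}\ell_j')(t)=\delta\sum_iS_i\int_{J_i}\lambda^{\nu-1}(\mathcal{E}h_\lambda)(t)\,{\rm d}\lambda .
\end{equation}
By the Schur complement formula, $D(y)(\mathcal{E}h_\lambda)(t)$ is the determinant of the kernel $f_\nu$ with row arguments $(\omega_1,\ldots,\omega_m,\lambda)$ and column arguments $(y_1,\ldots,y_m,t)$. Let $\lambda\in J_i$ and $y_{j+1}<t<y_j$. Sorting the rows takes $m-i$ transpositions, and sorting the columns takes $m-j$. So this determinant has sign $(-1)^{i+j}$.

In view of (\ref{sign}), every term of (\ref{rep}) is positive for $y_{j+1}<t<y_j$. Since $\mathcal{E}\ell_j'$ vanishes at $y_j$, its derivative there is nonpositive. By (\ref{row}), so is the $j$th row sum.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm3}]
Put $\nu=n-m+1\geq 1$. Suppose first that the eigenvalues $\omega_i$ of $MM^*$ are distinct and positive. We combine the densities of James \cite{Ja64} with the determinant formula for hypergeometric functions of two Hermitian matrix arguments \cite{GR89}. The joint density of $y_1>\cdots>y_m>0$ is proportional to
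$$\det[f(\omega_iy_j)]\ \prod_{j<l}(y_j-y_l)\ \prod_jy_j^{\nu-1}\psi(y_j).$$
In case (i), $f(z)={}_0F_1(\nu;z)$ and $\psi(y)=e^{-y}$. In case (ii), $f(z)={}_1F_1(\nu+n';\nu;z)$ and $\psi(y)=(1-y)^{n'-m}$, with the further restriction $y_1<1$.

The support is convex. The determinant is log-concave by Lemma~\ref{lem2}, and so is each of the other factors. For general $M$, approximate by matrices of the kind just treated. James's densities are continuous in $M$ at each fixed $y$, and log-concavity is preserved under pointwise limits.
\end{IEEEproof}

\end{document}
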